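# Why Do Statistically Significant Findings Fail to Replicate?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Failed replications are blamed on low power, publication bias, $p$-hacking, and heterogeneity across settings. Existing methods measure some of these by assuming that the others are absent or have a known form. This paper shows that one replication per finding can separate all four. We treat the original and the replication as measurements of a true effect whose independent errors consist of normal noise plus terms of unknown distribution. The distributions of the effect and both errors, together with an arbitrary publication rule, are identified up to one scalar, unless the effect and the original error are both normal. One restriction on the publication rule, such as symmetry, fixes the scalar. More generally, for such errors Kotlarski's lemma survives unknown selection on each measurement, up to exponential tilting, whenever at most one of its three components is normal. This condition is sharp. We also give a consistent estimator based on the Brier score.

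## 1. Introduction

Many significant findings lose their significance when replicated, and four explanations compete. True effects may be small relative to sampling error. Journals may favor significant results. Researchers may search across specifications. The effect may differ between the original and replication settings. Each explanation calls for a different reform.

Vu and Faridani (2026) argue for the first. They study predictive power, the probability of replication given the original $p$-value, and show that publication bias does not affect it. A model with standard normal errors forecasts actual replications well, so they conclude that $p$-hacking and heterogeneity are not needed to explain the evidence. But their model excludes both, and a model containing them might fit equally well. This paper therefore asks: "Can replication data tell the four explanations apart when none has a known form?"

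We show that they can. Let the original estimate be $\hat z=z+U$ and the replication estimate be $\hat z_r=z+W$. The distribution of the true effect $z$ describes power. The error $W$ contains heterogeneity, and $U$ also contains specification search. All three distributions are unknown, and a finding is published with a probability that is an arbitrary unknown function of $\hat z$. These four functions are identified up to a single scalar, unless $z$ and $U$ are both normal. The result needs no instrument and no information about unpublished studies. It holds even when only significant findings are replicated.

The starting point is a converse to the invariance of predictive power. Because the predictive power curve is free of publication bias, it can be used to measure that bias. The curve extends to complex values of the original statistic. For almost every critical value, its poles are exactly the zeros of the density of all estimates, published or not, and those zeros determine the density up to a Gaussian factor. The main work is to show that this factor can be nontrivial only in normal models.

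The theorem also allows the second estimate to be selected by its own unknown rule. It therefore covers selectively published replications. It can also identify publication bias without any replication, from pairs of estimates reported in the same article.

**Related Literature.** The paper builds on two literatures. The first concerns selective publication. The closest result is in Andrews and Kasy (2019), who identify an arbitrary publication rule from replications. They require that replications are not selected, and that the two estimates are either identically distributed given the true effect or normal with known variances. Specification search violates the first of these conditions and heterogeneity violates the second. Their extension to selection on true effects still requires a known replication error. Vu and Faridani (2026) and Chen et al. (2025) allow a nonparametric effect distribution, but assume standard normal errors and a publication rule that is parametric or constant on a known set. Cai, Pernoud and Xu (2026) separate $p$-hacking from publication bias with normal effects and a step function. Faridani (2025) shows that specification search can be undetectable from original studies alone. We leave both error distributions and the publication rule unknown.

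The second literature concerns repeated measurements. Kotlarski (1967) identifies the distributions of $z$, $U$ and $W$ when there is no selection, and Evdokimov and White (2012) weaken his conditions. Cho, Luo and Xiao (2024) and Luo (2026) treat measurements observed as order statistics, which is a known sampling rule. Our first step is the Fourier dual of an argument of Gassiat, Le Corff and Lehéricy (2022), who use complex zeros to remove unknown additive noise. They assume growth of order below two, which excludes a Gaussian factor. Here the order is exactly two, and that factor must be classified. The role of non-normality goes back to Reiersøl (1950) and Rao (1966).

Section 2 sets out the model and Section 3 states the identification results. Section 4 treats estimation, and Sections 5 and 6 discuss implications and limits. The appendices contain the proofs.

## 2. Theory

### 2.1 Setup

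Effects are measured in units of the original standard error and signed so that the researcher's hypothesis is positive. Findings are generated as follows.

1. **True effect:** $z\sim\pi$.
2. **Original estimate:** $\hat z=z+U$, where $U\sim G$.
3. **Replication estimate:** $\hat z_r=z+W$, where $W\sim K$ and $z,U,W$ are independent.
4. **Publication:** Given $(z,U,W)$, the pair is observed ($D=1$) with probability $s(\hat z)s_r(\hat z_r)$.

The functions $s,s_r:\mathbb R\to[0,1]$ are measurable, and each is positive on a set of positive Lebesgue measure. A *model* is a tuple $(\pi,G,K,s,s_r)$. Two models are *observationally equivalent* if they give the same distribution of $(\hat z,\hat z_r)$ conditional on $D=1$. In a systematic replication project $s_r$ is constant. Vu and Faridani study the case $G=K=\Phi$, the standard normal distribution.

**Assumption 1.**

1. *Each of $U$ and $W$ has a normal component: it is the sum of a nondegenerate normal variable, of unknown variance, and an independent variable.*
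2. *The support of $\pi$ has a finite accumulation point.*
3. *Either $U$ and $W$ have exponential moments, meaning $Ee^{\eta|U|}+Ee^{\eta|W|}<\infty$ for some $\eta>0$, or the characteristic functions of $z$, $U$ and $W$ have no real zeros.*

Sampling error supplies part 1. Part 2 holds whenever $\pi$ has a continuous part, and it permits heavy tails and an atom of true nulls. Part 3 is a standard condition for Kotlarski's lemma without selection.

Let $g$ and $k$ be the densities of $U$ and $W$. Before selection, the densities of the pair and of $\hat z$ are
$$
f(x,y)=\int g(x-z)k(y-z)\,\pi(dz),\qquad f_1(x)=\int g(x-z)\,\pi(dz). \tag{1}
$$

### 2.2 Heterogeneity and $p$-Hacking

Heterogeneity adds an independent shock to each study, so that $W=H_r+N$ with $N$ standard normal. The model also accommodates three kinds of $p$-hacking.

*Reporting the best specification.* Suppose specification $j$ yields $z+H+\epsilon_j$, where $(\epsilon_1,\dots,\epsilon_J)$ is centered normal with unit variances and a nonsingular covariance matrix. The researcher reports the largest. The generalized least squares average $\bar\epsilon$ is independent of the differences between the $\epsilon_j$. Hence $U=\bar\epsilon+\{H+\max_j(\epsilon_j-\bar\epsilon)\}$ has a normal component. The same holds for any rule based on those differences, and for finite mixtures of such researchers. The analyst need not know $J$, the correlations, or the share who search.

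*Nudging results across a threshold.* Manipulation may take any form provided that it neither adds nor removes findings in some known range, such as $\hat z>2.5$. Discarding the other findings only sets $s$ to zero outside that range.

*Repeating a study.* Suppose a study is rerun with fresh errors until it is significant, up to a fixed number of attempts. The model then holds on the significant range, with $\pi$ the distribution of true effects across attempts.

The model can also be applied conditionally on observed characteristics, including the original standard error. If replication sample sizes depend on $\hat z$, their known sampling noise can be deconvolved, as in Andrews and Kasy (2019). If signs are normalized, errors are symmetric and selection is even, then attaching a random sign to each pair recovers the model with $\pi$ symmetrized.

### 2.3 Predictive Power and the File Drawer

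For constant $s_r$, define
$$
r(x,c)=\Pr(\hat z_r>c\mid \hat z=x,D=1)=\frac{1}{f_1(x)}\int_c^\infty f(x,y)\,dy. \tag{2}
$$
Predictive power at a two-sided $p$-value $p$ is $r(cv(p),1.96)$, where $cv(p)=\Phi^{-1}(1-p/2)$. The rule $s$ cancels in (2), which is the invariance emphasized by Vu and Faridani. The denominator, however, counts unpublished findings too.

**Proposition 1 (Product Formula).** *Let Assumption 1 hold with $s_r$ constant. For all but countably many $c$, the poles $x_1,x_2,\dots$ of the meromorphic extension of $r(\cdot,c)$, counted with multiplicity, satisfy*
$$
f_1(x)=e^{c_0+c_1x+c_2x^2}\prod_j\Big(1-\frac{x}{x_j}\Big)\exp\Big(\frac{x}{x_j}+\frac{x^2}{2x_j^2}\Big) \tag{3}
$$
*for some constants $c_0,c_1,c_2$.*

The published density is proportional to $sf_1$. A single predictive power curve thus reduces the unknown function $s$, up to scale, to two unknown numbers.

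## 3. Results

### 3.1 Identification

For a random variable $\xi$, let $\xi^{(\ell)}$ denote its *exponential tilt*, whose distribution is that of $\xi$ reweighted in proportion to $e^{\ell\xi}$. Primes always refer to a second model.

**Theorem 1 (Identification Under Arbitrary Selection).** *Let two observationally equivalent models satisfy Assumption 1. Suppose that one of the following holds.*

*(a) At most one of $z$, $U$, $W$ is normal.*

*(b) The functions $s_r$ and $s_r'$ are constant, and $z$ and $U$ are not both normal.*

*(c) We have $s_r=s$ and $s_r'=s'$, and $U$ and $W$ are not both normal.*

*(d) All four selection functions are bounded away from zero on some half-line $[x_0,\infty)$.*

*Then there are real numbers $\ell,\ell_r,\mu$ such that*
$$
z'\overset d= z^{(\ell+\ell_r)}+\mu,\qquad U'\overset d= U^{(\ell)}-\mu,\qquad W'\overset d= W^{(\ell_r)}-\mu, \tag{4}
$$
*and, almost everywhere, $s'(x)\propto e^{-\ell x}s(x)$ and $s_r'(y)\propto e^{-\ell_ry}s_r(y)$. Moreover, $\ell_r=0$ under (b), $\ell_r=\ell$ under (c), and $\ell=\ell_r=0$ under (d).*

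Conversely, this transformation leaves the published distribution unchanged whenever the tilts exist and the new selection functions are bounded. The theorem therefore describes the identified set exactly. Non-normality is required only of the true model, and not of its competitors.

Case (b) is a systematic replication project. Unbiased replications ($EW=0$) remove the shift $\mu$, leaving only $\ell$. The non-normality condition holds whenever researchers report the best of $J\ge2$ specifications. Indeed, the upper tail of $\max_j\epsilon_j$ lies between $1-\Phi$ and $J(1-\Phi)$, so the maximum could be normal only if it were standard normal. Its mean is positive, so it is not normal, and by Cramér's theorem neither is $U$.

Case (a) allows journals to select replications as well, for example by favoring failures. Case (c) describes two estimates from one article that are screened by the same rule. There $z$ is the component they share, and $U$ and $W$ collect what is specific to each. Dependence within articles, usually treated as a nuisance, then identifies publication bias. Case (d) dispenses with non-normality when very significant results always have a chance of publication that is bounded away from zero.

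The conditions cannot be dropped.

**Proposition 2 (Sharpness).** *Let a model satisfy Assumption 1, with $s$ and $s_r$ compactly supported. If any two of $z,U,W$ are normal, then some observationally equivalent model satisfies Assumption 1 but not (4). There are also such examples with $s_r,s_r'$ constant when $z$ and $U$ are normal, and with $s_r=s$, $s_r'=s'$ when $U$ and $W$ have the same normal distribution. Finally, Theorem 1(b) is false if the original error need not have a normal component.*

### 3.2 Interpreting Replication Failures

The remaining scalar has a substantive meaning. Raising $\ell$ makes true effects larger, original estimates more biased, and the publication rule less favorable to large estimates. Every predictive power curve stays the same. Accurate forecasts alone therefore cannot establish that power is low. One restriction closes the gap.

**Assumption 2.** *$EW=0$. There are two known, disjoint, bounded intervals $I_1,I_2$ of equal length with $\int_{I_1}s=\int_{I_2}s>0$. The same is true of $s_r$, possibly for other intervals.*

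The restriction on $s$ holds if the rule is symmetric and positive, if it is a step function with known steps, or if it is flat among highly significant results. It leaves the shape of the rule otherwise free.

**Corollary 1.** *Under Assumptions 1 and 2 and any of (a)–(d), the distributions $\pi,G,K$ are identified, and $s,s_r$ are identified up to scale.*

Write $r[\pi,G,K]$ for predictive power at a given $p$. Suppose replications have the original sample size, and an original study without $p$-hacking would have the same error distribution as its replication. The probability of failure is then
$$
1-r[\pi,G,K]=\underbrace{1-r[\pi,\Phi,\Phi]}_{\text{low power}}
+\underbrace{r[\pi,\Phi,\Phi]-r[\pi,K,K]}_{\text{heterogeneity}}
+\underbrace{r[\pi,K,K]-r[\pi,G,K]}_{p\text{-hacking}}. \tag{5}
$$
Corollary 1 identifies every term at every $p$-value. Publication bias enters when (5) is averaged over findings, through weights proportional to $sf_1$, and both factors are identified. The account of Vu and Faridani is the hypothesis that the last two terms are small.

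### 3.3 Additional Results

We next relax the independence of each error from the true effect. First, heterogeneity may depend on the size of the effect.

**Theorem 2 (Effect-Dependent Heterogeneity).** *Consider models in which $s_r$ is constant, $s$ is bounded away from zero on some half-line $[x_0,\infty)$, $U$ has a normal component and an exponential moment, and the support of $\pi$ has a finite accumulation point. Replace step 3 by an arbitrary conditional distribution $K(\cdot\mid z)$ of $\hat z_r$ given $(z,U)$, keeping $U$ independent of $z$. Suppose that*

1. *$E|\hat z_r|<\infty$ and $E[\hat z_r\mid z]=z$;*
2. *for bounded $\psi$, $E[\psi(z)\mid\hat z_r]=0$ implies $\psi(z)=0$ almost surely.*

*In this class, $G$ and the joint distribution of $(z,\hat z_r)$ are identified, and $s$ is identified up to scale.*

Second, researchers may search across correlated specifications only when the baseline disappoints.

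**Theorem 3 (Search After an Insignificant Result).** *Consider models with $\hat z=z+H+\epsilon_{j^*}$ and $\hat z_r=z+H_r+N$, where $z,H,H_r,\epsilon,N$ are independent, $N$ is standard normal, and:*

1. *$H$ and $H_r$ share a symmetric distribution with $Ee^{\theta H}\le e^{C\theta^2}$ for some $C$ and all $\theta$;*
2. *$\epsilon$ is a finite centered normal vector with unit variances and $\rho_j=\operatorname{corr}(\epsilon_1,\epsilon_j)>0$;*
3. *$j^*$ is any possibly randomized function of $(z,H,\epsilon)$ that equals $1$ whenever $z+H+\epsilon_1$ exceeds some threshold $\bar c$;*
4. *$s_r$ is constant and $s(x)$ has a positive limit as $x\to\infty$.*

*In this class $\pi$ is identified, and hence so is the low-power term in (5).*

Theorem 3 identifies less than Theorem 1. It also relies on pairs whose two estimates are far apart, whereas cases (a)–(c) of Theorem 1 work with any range of published estimates.

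## 4. Nonparametric Estimation

Vu and Faridani use the Brier score to validate a fitted curve. Corollary 1 allows the same score to be used for estimation, with no functional form for publication bias.

Fix $\sigma,C>0$. Let $\mathcal M$ be the set of triples $m=(\pi,G,K)$ with the following properties:

- $\pi$ has a density bounded by $C$, and $E|z|\le C$;
- each of $U$ and $W$ is the sum of an $N(0,\sigma^2)$ variable and an independent variable $B$ with $Ee^{|B|/C}\le C$;
- $EW=0$.

Give $\mathcal M$ the topology of weak convergence. With $\varphi$ the standard normal density, define
$$
\mathcal L_n(m)=\frac1n\sum_{i=1}^n\int\big[1\{\hat z_{r,i}>c\}-r_m(\hat z_i,c)\big]^2\varphi(c)\,dc
+\bigg[\frac1n\sum_{i=1}^n\frac{1\{\hat z_i\in I_1\}-1\{\hat z_i\in I_2\}}{f_{1,m}(\hat z_i)}\bigg]^2 .
$$
The first term averages the Brier score over critical values. The second imposes Assumption 2.

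**Theorem 4 (Consistency).** *Let the true triple $m_0$ lie in $\mathcal M$, with $z$ and $U$ not both normal. Let $s_r$ be constant and let Assumption 2 hold. Suppose the published pairs are identically distributed and independent across articles, with a bounded number per article. Then any estimator $\hat m_n\in\mathcal M$ with $\mathcal L_n(\hat m_n)\le\inf_{\mathcal M}\mathcal L_n+o_p(1)$ converges in probability to $m_0$. The plug-in estimates of the three terms in (5) are consistent for every $p$.*

## 5. Recommendations

**Recommendation 1.** *Analyze replication estimates, and not only replication successes.*

Theorem 1 uses the whole conditional distribution of the replication estimate. Calibration at the single critical value 1.96 checks one slice of it.

**Recommendation 2.** *State the normalization behind any claim about why findings fail to replicate.*

Without one, larger effects with biased estimates can be indistinguishable from smaller effects with stronger publication bias. For systematic replications this ambiguity is one-dimensional, so sensitivity to it can be reported in full.

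## 6. Conclusion

Low power, publication bias, specification search and heterogeneity leave distinct traces in the joint distribution of original and replication estimates. Outside explicit normal cases, one normalization separates them without functional-form assumptions. The same theorem applies to any pair of noisy measurements satisfying Assumption 1 that are screened by unknown rules.

Two limits remain. The main theorem requires errors independent of true effects, which Section 3.3 relaxes only in part. We also prove no convergence rate. The argument uses analytic continuation, and fully nonparametric estimation may require many more replications than current projects contain.

## Appendix A. Proof of Theorem 1

Write $\phi_\xi(t)=Ee^{it\xi}$ and $M_\xi(\theta)=Ee^{\theta\xi}$. A *quadratic* is a polynomial of degree at most two. We use four classical facts.

**(H)** *Hadamard's theorem.* An entire function $F$ with $F(0)\neq0$ and $|F(x)|\le Ce^{C|x|^2}$ has the form (3), with the product taken over its zeros. Two such functions with the same zeros and multiplicities therefore differ by a factor that is the exponential of a quadratic.

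**(C)** *Cramér's theorem.* If a sum of independent variables is normal, each summand is normal or constant.

**(R)** *Rao's theorem* (Rao 1966; Kagan, Linnik and Rao 1973, Chapter 10). Let the finite sums $\sum_j\alpha_j\xi_j$ and $\sum_j\beta_j\eta_j$ have the same distribution in $\mathbb R^2$. Within each sum, suppose the scalar variables are independent and nondegenerate, and the coefficient vectors are pairwise linearly independent. If $\alpha_1$ is proportional to no $\beta_j$, then $\xi_1$ is normal.

**(E)** If $\xi$ has an exponential moment, then $\phi_\xi$ is real analytic and so has isolated zeros. Any characteristic function that agrees with it near zero equals it, because the moments determine the distribution.

If $U$ has a normal component of variance $\sigma^2$, then $g$ is a location mixture of normal densities with that variance. It is positive and bounded on $\mathbb R$, and extends to an entire function with
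$$|g(x+iv)|\le e^{v^2/2\sigma^2}g(x).$$
The same holds for $k$. Hence $f$ is positive and bounded on $\mathbb R^2$, and entire on $\mathbb C^2$. The functions $f(\cdot,0)$, $f(0,\cdot)$ and $f_1$ satisfy the hypotheses of (H). By Assumption 1.3 and (E), $\phi_U$ and $\phi_W$ are nonzero on dense sets.

**Lemma A.1.** *Let $\psi$ be entire and bounded on $\mathbb R$. If $\int\psi(z)k(y-z)\,\pi(dz)=0$ for all real $y$, then $\psi\equiv0$. In particular, there is no $x_*\in\mathbb C$ with $f(x_*,y)=0$ for all real $y$.*

*Proof.* The Fourier transform of the finite complex measure $\psi\,d\pi$, multiplied by $\phi_W$, is zero. So that transform vanishes on a dense set, and the measure is zero. By continuity $\psi$ vanishes on the support of $\pi$, which has an accumulation point. Hence $\psi\equiv0$. For the last claim take $\psi(z)=g(x_*-z)$. ∎

**Lemma A.2.** *For observationally equivalent models there are real quadratics $q,q_r$ such that*
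$$
f'(x,y)=e^{q(x)+q_r(y)}f(x,y), \tag{6}
$$
*and $s'\propto e^{-q}s$ and $s_r'\propto e^{-q_r}s_r$ almost everywhere.*

*Proof.* Equivalence means that $s'(x)s_r'(y)f'(x,y)\propto s(x)s_r(y)f(x,y)$ almost everywhere. Thus $f'/f$ is almost everywhere a product of a function of $x$ and a function of $y$ on $\{s>0\}\times\{s_r>0\}$. It follows that
$$
f'(x,y)f'(u,v)f(x,v)f(u,y)=f'(x,v)f'(u,y)f(x,y)f(u,v)
$$
on a subset of $\mathbb R^4$ of positive measure. Both sides are entire, so the identity holds on $\mathbb C^4$. Setting $u=v=0$ gives $f'=Q(x)Q_r(y)f$, where
$$
Q(x)=\frac{f'(x,0)}{f(x,0)},\qquad Q_r(y)=\frac{f'(0,y)f(0,0)}{f(0,y)f'(0,0)}.
$$
Both factors are meromorphic, and positive on $\mathbb R$.

A zero $x_*$ of $Q$ would give $f'(x_*,y)=0$ for all real $y$. A pole would give $f(x_*,y)=0$ for all real $y$. Lemma A.1 excludes both, so (H) gives $Q=e^q$. Positivity on $\mathbb R$ lets us take $q$ real. Exchanging the coordinates gives $Q_r=e^{q_r}$. Substituting (6) into the first proportionality and applying Fubini's theorem gives the claim about selection. ∎

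Write $q(x)=-ax^2/2+\ell x+\text{const}$ and $q_r(y)=-a_ry^2/2+\ell_ry+\text{const}$. Exchanging the models changes the signs of $a$ and $a_r$. Exchanging the coordinates swaps them.

**Lemma A.3.** *If $a>0$, then $U'$ is normal, and its variance $v$ satisfies $a<1/v$.*

*Proof.* For real $\theta$ and $y$, Tonelli's theorem gives
$$
\int e^{\theta x}f'(x,y)\,dx=M_{U'}(\theta)\int e^{\theta z}k'(y-z)\,\pi'(dz). \tag{7}
$$
By (6) and the boundedness of $f$, the left side is at most $C_ye^{C\theta^2}$. The last integral is at least $c_ye^{-C|\theta|}$ for some $c_y>0$. So both factors on the right are finite, (7) extends to complex $\theta$, and $M_{U'}$ satisfies the hypotheses of (H).

Suppose $M_{U'}(\theta_0)=0$. Then (6) and (7) give $\int\psi(z)k(y-z)\,\pi(dz)=0$ for all real $y$, where
$$
\psi(z)=\int e^{\theta_0x+q(x)}g(x-z)\,dx .
$$
This function is entire and bounded on $\mathbb R$. Its integral over $\mathbb R$ is the Gaussian integral $\int e^{\theta_0x+q(x)}dx$, which is nonzero. This contradicts Lemma A.1. Hence $M_{U'}$ has no zeros, and $U'$ is normal by (H).

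Finally, $f=e^{-q-q_r}f'$ is integrable. So $e^{-q(x)}g'(x-z)$ is integrable in $x$ for some $z$, which forces $a<1/v$. ∎

**Lemma A.4.** *If $(a,a_r)\ne(0,0)$, then each model has at least two normal components. If $aa_r>0$, the two errors are normal in each model. If $a\neq0=a_r$, the true effect and the original error are normal in each model.*

*Proof.* By the two symmetries we may assume $a>0$ and $|a_r|\le a$. By Lemma A.3, $U'$ is normal with variance $v<1/a$.

*Case 1: $a_r>0$.* By Lemma A.3, $W'$ is also normal, with variance less than $1/a_r$. Write
$$
f(x,y)=\int\big[e^{-q(x)}g'(x-z)\big]\big[e^{-q_r(y)}k'(y-z)\big]\,\pi'(dz).
$$
Each bracket is a function of $z$ times a normal density. That density has a fixed variance and a mean that is affine in $z$ with positive slope. Hence, under $f$,
$$(\hat z,\hat z_r)\overset d=(\lambda\zeta+N_1,\ \lambda_r\zeta+N_2),$$
where $\lambda,\lambda_r>0$, the three variables are independent, and $N_1,N_2$ are normal. It follows that
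$$
\lambda_r\hat z-\lambda\hat z_r=(\lambda_r-\lambda)z+\lambda_rU-\lambda W
$$
is normal. By (C), so are $U$ and $W$.

*Case 2: $a_r=-b$ with $0\le b<a$.* If $b>0$, Lemma A.3 and the symmetries show that $W$ is normal, with some variance $v_r$. Set
$$
P=\frac{a(1/v-a)}{a-b}>0,\qquad \gamma=\frac{bP}{a}\ge0,
$$
so that $P=1/v-a+\gamma$. Let $\tilde f$ be the probability density proportional to $e^{-\gamma(x-y)^2/2}f(x,y)$. We represent it in two ways.

In the unprimed model, the weight depends only on $U-W$, so $z$ keeps its distribution and stays independent of the errors. If $b>0$, the reweighted distribution of $W$ given $U$ is normal with fixed variance and mean $\kappa U+\text{const}$, where $\kappa=\gamma/(\gamma+1/v_r)$. If $b=0$ there is no reweighting, and we put $\kappa=0$. In both cases $\tilde f$ is the density of
$$
(1,1)\,z+(1,\kappa)\,\xi_2+(0,1)\,\xi_3,\qquad 0\le\kappa<1, \tag{8}
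$$
with independent nondegenerate variables.

In the primed model, put $y=z+w$. By (6), $\tilde f$ is the density of $(x,y)$ under the probability measure proportional to
$$
\exp\{-\mathcal Q/2+\text{linear terms}\}\,dx\,\pi'(dz)\,k'(w)\,dw,
$$
where $\mathcal Q=(x-z)^2/v-ax^2+by^2+\gamma(x-y)^2$. Let $\beta_1=1+a/P$ and $\beta_2=b/a$. The coefficients of $x^2$, $xz$, $xw$ and $zw$ in $\mathcal Q$ are
$$P,\qquad -2(1/v+\gamma)=-2P\beta_1,\qquad -2\gamma=-2P\beta_2,\qquad 2(b+\gamma)=2P\beta_1\beta_2 .$$
So $\mathcal Q$ equals $P(x-\beta_1z-\beta_2w)^2$ plus multiples of $z^2$ and $w^2$. The measure therefore factorizes, and $\tilde f$ is also the density of
$$
(\beta_1,1)\,\eta_1+(\beta_2,1)\,\eta_2+(1,0)\,\eta_3,\qquad 0\le\beta_2<1<\beta_1 . \tag{9}
$$
These variables are independent and $\eta_3$ is normal. The distributions of $\eta_1$ and $\eta_2$ are those of $z'$ and $W'$, each reweighted by the exponential of a quadratic. Such a reweighting is normal only if the original distribution is.

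Now apply (R). The vector $(1,1)$ is proportional to none in (9), so $z$ is normal.

- If $b>0$, then $(\beta_2,1)$ is proportional to none in (8), so $W'$ is normal. The pairs $(z,W)$ and $(U',W')$ are thus normal.
- If $b=0$, then $(\beta_1,1)$ is proportional to none in (8), so $\eta_1$ and $z'$ are normal. Here $\tilde f=f$, so $z+U\overset d=\beta_1\eta_1+\eta_3$ is normal. By (C), $U$ is normal.

*Case 3: $a_r=-a$.* Again $W$ is normal, with variance $v_r<1/a$. For real $\theta$ and $d$, Tonelli's theorem gives
$$
\int e^{\theta x}f(x,x-d)\,dx=M_z(\theta)\int e^{\theta u}g(u)k(u-d)\,du,
$$
with values in $(0,\infty]$, and likewise in the primed model. The functions
$$A(t)=\int e^{tu}g(u)k(u)\,du,\qquad B(t)=\int e^{tu}g'(u)k'(u)\,du$$
are finite, positive and smooth, because $k$ and $g'$ are normal densities. Up to factors that are exponentials of quadratics in $d$:

- $k(u-d)$ equals $k(u)e^{ud/v_r}$;
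- $g'(u+d)$ equals $g'(u)e^{-ud/v}$;
- by (6), $f'(x,x-d)$ equals $e^{(\lambda-ad)x}f(x,x-d)$, where $\lambda=\ell+\ell_r$.

Consequently, for some quadratic $R$ in two variables,
$$
M_{z'}(\theta)\,B(\theta-d/v)=e^{R(\theta,d)}\,M_z(\lambda+\theta-ad)\,A\big(\lambda+\theta+(1/v_r-a)d\big).
$$
Taking $\theta=0$ shows that $M_z$ is finite everywhere, and then so is $M_{z'}$.

Apart from $e^R$, each factor is a smooth function of $\theta+\beta d$. The four slopes $\beta$ are distinct, since $-1/v<-a<0<1/v_r-a$. Take logarithms and apply $\partial_d-\beta\partial_\theta$ for three of the slopes. This annihilates $R$ and those three factors, so the logarithm of the fourth has zero third derivative. Thus $\log M_z$ and $\log M_{z'}$ are quadratics. The pairs $(z,W)$ and $(z',U')$ are normal. ∎

**Proof of Theorem 1.** We first show that $a=a_r=0$. Under (a) this follows from Lemma A.4. Under (b), Lemma A.2 makes $q_r$ constant, and Lemma A.4 then gives $a=0$. Under (c), Lemma A.2 makes $q-q_r$ constant, and Lemma A.4 gives $a=a_r=0$. Under (d), Lemma A.2 makes $q$ and $q_r$ bounded on a half-line, hence constant. These observations also give the stated restrictions on $\ell$ and $\ell_r$.

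We now have $f'\propto e^{\ell x+\ell_ry}f$. Since $f'$ is integrable, $M_z(\ell+\ell_r)M_U(\ell)M_W(\ell_r)<\infty$. So the three tilts in (4) exist. Call them $z^*,U^*,W^*$, taken independent. Then $f'$ is the density of $(z^*+U^*,z^*+W^*)$, and
$$
\phi_{z'}(t_1+t_2)\phi_{U'}(t_1)\phi_{W'}(t_2)=\phi_{z^*}(t_1+t_2)\phi_{U^*}(t_1)\phi_{W^*}(t_2). \tag{10}
$$

The rest is Kotlarski's argument. Near zero, let $\alpha$ be the continuous logarithm of $\phi_{z'}/\phi_{z^*}$ with $\alpha(0)=0$. Setting $t_2=0$ and then $t_1=0$ gives
$$\phi_{U'}/\phi_{U^*}=\phi_{W'}/\phi_{W^*}=e^{-\alpha}.$$
So (10) makes $\alpha$ additive. Since $\alpha(-t)=\overline{\alpha(t)}$, we get $\alpha(t)=i\mu t$ with $\mu$ real.

If the primed characteristic functions have no real zeros, then by (10) neither do the starred ones. The argument then holds on all of $\mathbb R$. If instead $U'$ and $W'$ have exponential moments, (E) gives $U'\overset d=U^*-\mu$ and $W'\overset d=W^*-\mu$. Setting $t_2=0$ in (10) and dividing by $\phi_{U'}$ on a dense set gives $z'\overset d=z^*+\mu$. ∎

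## Appendix B. Remaining Proofs

**Proof of Proposition 1.** The numerator in (2),
$$T(x,c)=\int g(x-z)\Pr(W>c-z)\,\pi(dz),$$
is entire in $x$. So $T(\cdot,c)/f_1$ is a meromorphic extension of $r(\cdot,c)$. It is unique because $\{s>0\}$ has positive measure.

Let $x_j$ be a zero of $f_1$. Then $\partial_cT(x_j,c)=-f(x_j,c)$ is analytic in $c$ and, by Lemma A.1, not identically zero. Thus $T(x_j,\cdot)$ has at most countably many zeros. For $c$ outside the union of these countable sets, the poles of $r(\cdot,c)$ are exactly the zeros of $f_1$, with multiplicity. Apply (H). ∎

**Proof of Proposition 2.** Fix $\tau\in(0,1)$. In each example we construct $f'=Q(x)Q_r(y)f$. We then take $s'\propto s/Q$ and $s_r'\propto s_r/Q_r$, which are bounded when the supports are compact.

Suppose $z$ and $U$ are normal with variances $A$ and $B$. Keep their means, multiply both variances by $\tau$, and add to $W$ independent centered normal noise of variance $(1-\tau)AB/(A+B)$. The distribution of $\hat z_r$ given $\hat z$ is unchanged. So $Q_r=1$, and $s_r$ may be constant. Tilting preserves the variance of a normal variable, so (4) fails. The case of $z$ and $W$ is symmetric.

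Suppose $U$ and $W$ are normal with variances $v$ and $v_r$. By translation we may center them. Multiply both variances by $\tau$, and let $z'=\tau\zeta$, where $\zeta$ has distribution proportional to $e^{-(1-\tau)(1/v+1/v_r)z^2/2}\pi(dz)$. Expanding the squares in (1) gives
$$
f'(x,y)\propto\exp\Big\{-\Big(\frac1\tau-1\Big)\Big(\frac{x^2}{2v}+\frac{y^2}{2v_r}\Big)\Big\}f(x,y).
$$
Again (4) fails. If the errors have the same distribution, then $Q\propto Q_r$.

For the last claim, let $z$ and $-U$ be gamma with shape $\alpha$ and rate 1. Given $\hat z=x>0$, the variable $z-x$ has density proportional to $u^{\alpha-1}(x+u)^{\alpha-1}e^{-2u}$. Its Laplace transform at $t\geq0$ is
$$\Psi(\alpha,2\alpha,(2+t)x)\big/\Psi(\alpha,2\alpha,2x),$$
where $\Psi$ is Tricomi's function. Kummer's transformation states that $\Psi(\alpha,2\alpha,u)=u^{1-2\alpha}\Psi(1-\alpha,2-2\alpha,u)$ (NIST DLMF, 13.4.4 and 13.2.40). So the transform for $\alpha=3/4$ is $(1+t/2)^{-1/2}$ times the transform for $\alpha=1/4$.

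Compare shape $3/4$ and replication error $W$ with shape $1/4$ and replication error $W+\Gamma$, where $\Gamma$ is an independent gamma variable with shape $1/2$ and rate 2. They give the same distribution of $\hat z_r$ given $\hat z=x>0$. With $s$ supported in $[1,2]$ and $s'\propto sf_1/f_1'$, the models are equivalent. Tilting does not change a gamma shape, so (4) fails. ∎

**Proof of Corollary 1.** Let $I_1$ lie to the left of $I_2$, and let $x_*$ separate them. If $\ell>0$, multiplying $s$ by $e^{-\ell(x-x_*)}$ strictly raises its integral over $I_1$ and lowers its integral over $I_2$. If $\ell<0$ the reverse holds. Since $s'$ also satisfies Assumption 2, $\ell=0$. Likewise $\ell_r=0$, and then $EW=EW'=0$ gives $\mu=0$. ∎

**Proof of Theorem 2.** For a Borel set $A$, the function
$$F(x,A)=\int g(x-z)K(A\mid z)\,\pi(dz)$$
is entire in $x$. Equivalent models satisfy $F'(x,A)f_1(x)=F(x,A)f_1'(x)$ on a set of positive measure, hence on $\mathbb C$.

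A zero $x_*$ of $f_1'/f_1$ would give $F'(x_*,A)=0$ for every $A$. By condition 2, $g'(x_*-\cdot)$ would vanish on the support of $\pi'$, and hence identically, which is impossible. Poles are excluded in the same way. By (H), $f_1'/f_1=e^q$ for a real quadratic $q$. Since $s'f_1'\propto sf_1$, the quadratic is bounded on a half-line and so is constant. Therefore $f_1'=f_1$, $F'=F$ and $s'\propto s$.

The distribution of $(\hat z,\hat z_r)$ before selection is thus identified. As in Schennach (2004), condition 1 gives, for $t$ near zero,
$$
\frac{iE[\hat z_re^{it\hat z}]}{E[e^{it\hat z}]}=\frac{d}{dt}\log\phi_z(t).
$$
This identifies $\phi_z$, and hence $\phi_U$, near zero. By (E) it identifies $G$. Deconvolving $F(\cdot,A)$ then identifies $K(A\mid z)\pi(dz)$ for every $A$. ∎

**Proof of Theorem 3.** Put $U_1=H+\epsilon_1$ and $W=H_r+N$. They have the same symmetric distribution, with moment generating function $M$. Let $\mathbb P$ be the distribution of all variables before selection, and let $s_\infty$ be the limit of $s$. For $\theta>0$ define
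$$
d\nu_\theta=\frac{s(\hat z)e^{\theta(\hat z-\hat z_r)}}{s_\infty M(\theta)^2}\,d\mathbb P,\qquad
d\mathbb P_\theta=\frac{e^{\theta(U_1-W)}}{M(\theta)^2}\,d\mathbb P .
$$
Under $\mathbb P_\theta$ the variables $z$, $U_1$ and $-W$ are independent, with $z\sim\pi$. The last two are each distributed as $W^{(\theta)}\overset d=H^{(\theta)}+N+\theta$. Note that $H^{(\theta)}$ stochastically dominates $H$.

Let $\mathcal E=\{z+U_1>\bar c\}$ and let $\theta\to\infty$. Then $\mathbb P_\theta(\mathcal E)\to1$. On $\mathcal E$, the density $d\nu_\theta/d\mathbb P_\theta=s(z+U_1)/s_\infty$ is bounded and tends to one in $\mathbb P_\theta$-probability. Off $\mathcal E$, bound $e^{\theta\epsilon_{j^*}}$ by $\sum_je^{\theta\epsilon_j}$. Tilting by $e^{\theta\epsilon_j}$ shifts $\epsilon_1$ by $\rho_j\theta$, so
$$
\nu_\theta(\mathcal E^c)\le s_\infty^{-1}\sum_j\Pr\big(z+H^{(\theta)}+\epsilon_1+\rho_j\theta\le\bar c\big)\to0 .
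$$
Hence $\nu_\theta-\mathbb P_\theta\to0$ in total variation.

Let $\Lambda_\theta$ be the characteristic function of the published pair after reweighting by $e^{\theta(\hat z-\hat z_r)}$. It is identified. With $\chi_\theta$ the characteristic function of $W^{(\theta)}$, we obtain
$$
\Lambda_\theta(t,t)=\phi_z(2t)|\chi_\theta(t)|^2+o(1),\qquad|\Lambda_\theta(t,-t)|=|\chi_\theta(t)|^2+o(1).
$$
So $\phi_z(2t)$ is identified whenever $\limsup_{\theta\to\infty}|\chi_\theta(t)|>0$.

It remains to show that this holds for a dense set of $t$. The function $|\chi_\theta|^2$ is the characteristic function of the difference $\Delta_\theta$ of two independent copies of $W^{(\theta)}$, and
$$Ee^{\pm\Delta_\theta}=M(\theta+1)M(\theta-1)/M(\theta)^2.$$
Since $\log M(\theta)=O(\theta^2)$, its second differences at the integers cannot tend to infinity. So $Ee^{|\Delta_\theta|}$ is bounded along a sequence $\theta\to\infty$. A subsequence converges weakly, and the limit has an exponential moment by Fatou's lemma. By (E), its characteristic function is nonzero on a dense set. ∎

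**Proof of Theorem 4.** The moment bounds make $\mathcal M$ tight. Its restrictions are preserved under weak limits, with $EW=0$ preserved by uniform integrability. So $\mathcal M$ is compact and metrizable, and each of its elements satisfies Assumption 1.

Integrating out the $N(0,\sigma^2)$ components expresses $f_{1,m}(x)$ and the numerator of $r_m(x,c)$ as expectations of bounded continuous functions. Hence $r_m(x,c)$ is continuous in $m$, and $f_{1,m}(x)$ is positive and jointly continuous in $(m,x)$. Both summands in $\mathcal L_n$ are therefore uniformly bounded and continuous in $m$.

By compactness and dominated convergence, each class of summands is covered by finitely many brackets of arbitrarily small expected width. Chebyshev's inequality applies to each bracket because article sizes are bounded. So $\mathcal L_n$ converges uniformly in probability to a continuous limit $\mathcal L$. Since $r_{m_0}$ is the true conditional probability and Assumption 2 holds,
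$$
\mathcal L(m)-\mathcal L(m_0)=E\Big[\int(r_m-r_{m_0})^2(\hat z,c)\,\varphi(c)\,dc\,\Big|\,D=1\Big]
+C_0\Big[\int(1_{I_1}-1_{I_2})\,\frac{s\,f_{1,m_0}}{f_{1,m}}\Big]^2
$$
for a constant $C_0>0$.

Suppose the right side is zero. Put $\tilde s=s1_{I_1\cup I_2}$ and $\tilde s'=\delta\tilde sf_{1,m_0}/f_{1,m}$, with $\delta>0$ small enough that $\tilde s'\le1$. The vanishing of the first term makes $(m_0,\tilde s,1)$ and $(m,\tilde s',1)$ observationally equivalent. The vanishing of the second makes $\tilde s'$ satisfy Assumption 2. Corollary 1 gives $m=m_0$.

Thus $m_0$ is the unique minimizer of a continuous function on a compact set, and uniform convergence gives $\hat m_n\to m_0$ in probability. The terms in (5) are continuous in $m$ by the same argument as for $r_m$. ∎
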